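\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Stability of the LATE Model with Multivalued and Continuous Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marginal treatment effect (MTE) analysis rests on Vytlacil's theorem: when no pair of instrument values has defiers, one latent index governs treatment choice. We determine what survives when each pair has a share of defiers of at most $\eps$. With $K$ instrument values, one index reproduces all but a share $\frac{\eps}{2}\log_2K$ of the choices at every value, and this bound is attained when $K$ is a power of two. For an unrestricted instrument, the worst case is $\frac{\eps}{2}\log_2(1/\eps)+O(\eps)$. The same leading term is the worst-case distance from the data to the local average treatment effect (LATE) model when the pairwise testable implications fail by at most $\eps$. The two ways of repairing a rejected model then behave very differently. If monotonicity is kept, direct effects for a share of this size at each instrument value always explain the data. If the exclusion restriction is kept, an arbitrarily small $\eps$ can force nearly half of the population to be defiers for a pair that passes the LATE test. We use these results to obtain misspecification robust bounds on the MTE.
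\end{abstract}

{\footnotesize\textbf{Keywords}: Instrumental variable, defiers, latent index, marginal treatment effect, isotonic regression.}

\section{Introduction}

Identifying assumptions are stated exactly, although they are usually believed only approximately. The framework of Imbens and Angrist (1994) is carried from binary to multivalued instruments by two exact theorems. If no pair of instrument values has defiers, then choices follow a single latent index (Vytlacil, 2002), which defines the MTE of Heckman and Vytlacil (2005). If every pair satisfies the inequalities of Balke and Pearl (1997), then the data are consistent with the LATE model (Kitagawa, 2015; Coulibaly et al., 2024). Neither theorem applies once its pairwise condition fails by any amount. Such failures are common in judge designs (Frandsen, Lefgren and Leslie, 2023; Sigstad, 2024b).

For a binary instrument, K\'edagni, Wu and Cui (2024), henceforth KWC, study what can be learned after a rejection. They maintain random assignment, drop either monotonicity or exclusion, and combine the two identified sets in the manner of Li, K\'edagni and Mourifi\'e (2024). Their analysis is built on a sharp lower bound for the share of defiers, due to Richardson and Robins (2010) and Noack (2021). They leave open the extension to multivalued and continuous instruments in the MTE setting, and suggest working pair by pair, as in Sun and W\"uthrich (2022).

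The obstacle is that the defiers of different pairs can be different people. Each pair may have few of them although everyone is a defier somewhere. If every pair has at most a share $\eps$, a union bound over $K$ instrument values gives an error of order $K\eps$, and coarsening the instrument improves this only to $\sqrt\eps$. This paper finds how pairwise violations really accumulate.

First, we prove a quantitative version of Vytlacil's theorem. The worst-case share of choices that no single index can reproduce is $\frac{\eps}{2}\log_2(1/\eps)+O(\eps)$. No structure is imposed on the instrument or on choice behavior. Second, we prove the observable counterpart, with the same leading constant. It shows that the two-arm bound used by KWC measures the misfit of the whole model up to a logarithm. It also shows that a small rejection can always be repaired by a small violation of exclusion. Third, we show that the other repair has no stability at all. With exact exclusion, all two-arm lower bounds can be arbitrarily close to zero while a defier share is point identified arbitrarily close to $1/2$. Finally, we derive bounds on the MTE that are never empty. Like Masten and Poirier (2021), we measure relaxations by their size.

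Existing sensitivity analyses for the share of violators mostly concern a binary instrument (Noack, 2021; Kwon and Roth, 2024; Duarte, 2026; Picchetti, 2026). With richer instruments, Klein (2010) approximates the bias caused by adding small noise to a latent index whose existence he assumes. Sigstad (2024a) characterizes when particular MTE aggregates remain exactly identified, and argues that the curve itself loses its meaning without monotonicity. Koles\'ar, Montiel Olea and Roth (2026) and Diegert, Masten and Poirier (2026) obtain bounds that do without an index. To our knowledge, no earlier result derives an index from approximate monotonicity.

The closest mathematical ideas come from monotonicity testing in computer science. The binary search argument of Erg\"un et al.\ (2000) can be adapted to give upper bounds of our order with larger constants (see also Dodis et al., 1999). Dyadic reversals are the standard hard instances in that literature, and entropy appears in Ailon and Chazelle (2006). We borrow the reduction to level sets from Berman, Raskhodnikova and Yaroslavtsev (2014). Our exact constants come from two inequalities for isotonic regression that we believe are new.

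Section 2 sets out the model, and Section 3 constructs the index. Sections 4 and 5 study the two repairs, Section 6 gives the MTE bounds, and Section 7 concludes. All proofs are in the appendix.

\section{Analytical framework}

The treatment $D$ is binary, and the outcome $Y$ lies in a Borel set $\mathcal Y\subseteq\mathbb R$. The instrument $Z$ takes values in an arbitrary measurable space $\mathcal Z$ with $K\le\infty$ elements. A \emph{model} consists of potential treatments $D_z$ and potential outcomes $Y_{dz}$, jointly measurable in $z$ and the individual, with
\[
D=D_Z,\qquad Y=Y_{1Z}D+Y_{0Z}(1-D).
\]
We may add independent uniform random variables to any model.

\begin{assumption}[Random assignment, RA]
$Z$ is independent of all latent variables jointly.
\end{assumption}
\begin{assumption}[Exclusion restriction, ER]
$Y_{dz}=Y_d$ for every $d$ and $z$.
\end{assumption}
\begin{assumption}[Monotonicity, MON]
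For each pair $z,z'$, either $D_z\le D_{z'}$ almost surely or $D_z\ge D_{z'}$ almost surely.
\end{assumption}

We maintain RA and use the menus of KWC:
\[
A_1=\{RA,ER,MON\},\qquad A_2=\{RA,ER\},\qquad A_3=\{RA,MON\}.
\]
A family $(D_z^*)$ of binary variables that satisfies MON is called a \emph{monotone selection}. The data $P$ are (a fixed version of) the measures
\[
F_z(A)=\PP(Y\in A,D=1\mid Z=z),\qquad G_z(A)=\PP(Y\in A,D=0\mid Z=z).
\]
The propensity score is $p(z)=F_z(\mathcal Y)$. Write $\|\cdot\|$ for the total mass of the absolute value of a signed measure. The total variation distance between data $P$ and $P^*$ at $z$ is
\[
d_z(P,P^*)=\tfrac12\|F_z-F_z^*\|+\tfrac12\|G_z-G_z^*\|.
\]

For a pair with $p(z)\le p(z')$, define the share of defiers and its observable counterpart by
\begin{align*}
p_{df}(z,z')&=\PP(D_z=1,D_{z'}=0),\\
L(z,z')&=\max\Big\{\sup_A[F_z(A)-F_{z'}(A)],\ \sup_A[G_{z'}(A)-G_z(A)]\Big\}.
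\end{align*}
Neither depends on how a tie in $p$ is broken. Defiers are the smaller of the two groups of movers, so $p_{df}\le1/2$. Under $A_2$ we have $L(z,z')\le p_{df}(z,z')$. Proposition 1 of KWC shows that this lower bound is attained when $K=2$ and the data are consistent with $A_2$. Let $L(P)$ be the supremum of $L(z,z')$ over pairs.

\begin{example}[Judges]
Let $Z$ be the assigned judge and $D$ the decision to detain. Then $p_{df}(z,z')$ is the share of defendants whom the more lenient of two judges would detain and the stricter would release. A latent index is a ranking of defendants common to all judges. We ask how many decisions such a ranking must get wrong.
\end{example}

\section{A latent index under approximate monotonicity}

For $N\ge1$ and $0<\eps\le1$, let
\begin{align*}
\kappa(N)&=\tfrac12\log_2N+\min\Big\{\tfrac12\log_2N,\ 2\sqrt{\log_2N}\Big\},\\
\delta(\eps)&=\eps\min\big\{\kappa(K),\ \kappa(\lceil1/\eps\rceil)+4\big\},
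\end{align*}
with $\kappa(\infty)=\infty$. Thus $\delta(\eps)\le(\frac12+o(1))\,\eps\log_2(1/\eps)$ as $\eps\to0$, uniformly in $K$.

Given probabilities $\lambda_1,\dots,\lambda_K>0$, divide $[0,1]$ into consecutive intervals $J_1,\dots,J_K$ of these lengths, and put
\begin{equation}\label{weights}
w_{ij}=\int_{J_i}\int_{J_j}\frac{dt\,ds}{t-s}\quad(i<j),\qquad H(\lambda)=-\sum_i\lambda_i\log_2\lambda_i.
\end{equation}

\begin{theorem}[Stability of the latent index representation]\label{t1}
Suppose $p_{df}(z,z')\le\eps$ for every pair.
\begin{enumerate}
\item[(i)] Let $\mathcal Z=\{1,\dots,K\}$, with $p(1)\le\dots\le p(K)$ and $\lambda_i=\PP(Z=i)>0$. Some monotone selection satisfies
\[
\PP(D_Z\ne D_Z^*)\le\frac1{2\ln2}\sum_{i<j}w_{ij}\,p_{df}(i,j)\le\frac\eps2H(\lambda).
\]
\item[(ii)] For any $\mathcal Z$, some monotone selection satisfies
\[
\sup_z\PP(D_z\ne D_z^*)\le\min\Big\{\frac\eps2\log_2K,\ \frac\eps2\log_2\lceil1/\eps\rceil+3\eps\Big\}.
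\]
\item[(iii)] For any $\mathcal Z$, there is a variable $V\sim U[0,1]$, built from the potential treatments and independent noise alone, such that
\[
\sup_z\PP\big(D_z\ne\one\{V\le p(z)\}\big)\le\delta(\eps).
\]
\end{enumerate}
The converse holds in the following form.
\begin{enumerate}
\item[(iv)] If $K=2^n\ge2$ and $2(K-1)\eps\le1$, there is a population in which every pair has defier share $\eps$ and every monotone selection satisfies
\[
\frac1K\sum_z\PP(D_z\ne D_z^*)\ge\frac\eps2\log_2K.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Part (iv) matches (i) and (ii) exactly. For $\eps\le1/4$, the choice $n=\lfloor\log_2(1/\eps)\rfloor-1$ shows that the worst case of (ii) over all instruments is
\[
\frac\eps2\log_2\frac1\eps+O(\eps).
\]
Part (iii) says that the thresholds can be the true propensity scores, as MTE analysis requires, at no cost in the leading term.

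The first inequality in (i) does not involve $\eps$, so it allows some pairs to be badly invalid. The selection that achieves it is explicit: run an isotonic regression of each person's potential treatments on the rank of the instrument value, and threshold the fit at a uniform draw. Its error is controlled by the following inequality. For a step function $h:[0,1]\to\{0,1\}$, let $\Pi h$ be its isotonic regression, that is, the slope of the greatest convex minorant of $x\mapsto\int_0^xh$. Let $\mathsf h(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$.

\begin{lemma}[Entropy inequality]\label{entropy}
For every step function $h:[0,1]\to\{0,1\}$,
\[
\int_0^1\mathsf h(\Pi h(t))\,dt\le\iint_{s<t}\frac{h(s)(1-h(t))}{t-s}\,ds\,dt.
\]
Equality holds when $h$ consists of a run of ones followed by a run of zeros.
\end{lemma}

\subsection{Numerical illustration}

Take 16 judges, any two of whom have at most 1\% defiers. One ranking reproduces at least 98\% of each judge's decisions, and there is a court in which no ranking does better. With any number of judges, including a continuum, one ranking reproduces more than 93\%.

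The table shows the extremal population for $K=4$. Each row has mass $\eps$, and everyone else is a never-taker. Every pair of instrument values has exactly one row of defiers. Nevertheless, any common ranking makes errors of total mass at least $4\eps$ across the four values.

\begin{center}
\begin{tabular}{llcccc}
\toprule
Interval&Group&$D_1$&$D_2$&$D_3$&$D_4$\\
\midrule
$\{1,2\}$&reversing&1&0&1&1\\
&conforming&0&1&1&1\\
$\{3,4\}$&reversing&0&0&1&0\\
&conforming&0&0&0&1\\
$\{1,2,3,4\}$&reversing&1&1&0&0\\
&conforming&0&0&1&1\\
\bottomrule
\end{tabular}
\end{center}

\section{Repair under random assignment and monotonicity}

We now start from the data and make no assumption about why $A_1$ is rejected. The distance to the LATE model is
\[
\Delta_1(P)=\inf\Big\{\sup_zd_z(P,P^*):P^*\text{ is generated by a model satisfying }A_1\Big\}.
\]
A model has \emph{direct-effect share at most $\gamma$} if it has latent reference outcomes $(Y_0,Y_1)$ in $\mathcal Y^2$ such that
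\[
\PP\big((Y_{0z},Y_{1z})\ne(Y_0,Y_1)\big)\le\gamma\quad\text{for every }z.
\]
Let $\Delta_3(P)$ be the infimum of such $\gamma$ over the models that satisfy $A_3$ and generate $P$ exactly.

\begin{theorem}[Stability of the testable implications]\label{t2}
For any instrument and any outcome, $L(P)\le\eps$ implies
\[
\tfrac12L(P)\le\Delta_1(P)\le\Delta_3(P)\le\delta(\eps).
\]
If $K=2^n\ge2$ and $2(K-1)\eps\le1$, there are data with $L(P)=\eps$ and $\Delta_1(P)\ge\frac\eps2\log_2K$. Consequently, with the supremum taken over all instruments and outcomes,
\[
\lim_{\eps\to0}\ \sup_{P:L(P)\le\eps}\ \frac{\Delta_k(P)}{\eps\log_2(1/\eps)}=\frac12,\qquad k\in\{1,3\}.
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The exact characterizations of Coulibaly et al.\ (2024) and Kaido and Ponomarev (2025) decide whether the data lie in the LATE model. Theorem \ref{t2} shows that pairwise comparisons also determine how far from it they lie, up to a logarithm. A rich instrument cannot hide a large misfit by spreading it thinly over many pairs.

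\begin{remark}\label{finite}
The logarithm requires several outcome values, but not many. If $Y$ takes $M$ values, then $\Delta_3(P)\le(2M+4)\eps$. The extremal data in Theorem \ref{t2} use $M=2\log_2K+1$.
\end{remark}

\section{Repair under random assignment and exclusion restriction}

For data consistent with $A_2$, let $\Delta_2(P)$ be the infimum of $\sup_{z,z'}p_{df}(z,z')$ over the models that satisfy $A_2$ and generate $P$. When $K=2$, Proposition 1 of KWC gives $\Delta_2(P)=L(P)$. In view of Theorem \ref{t2}, one might expect a logarithmic loss in general. In fact, no nontrivial bound on $\Delta_2$ in terms of $L$ exists.

\begin{theorem}[Instability under exact exclusion]\label{t3}
For every integer $m\ge1$ and every $\eps>0$, there are data $P$ with finitely many instrument values, two of which are $a$ and $b$, such that:
\begin{enumerate}
\item[(i)] $P$ is consistent with $A_2$, and $L(P)\le\eps$;
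\item[(ii)] $p(b)-p(a)=1/(2m+1)$, $L(a,b)=0$, and the Wald ratio of $(a,b)$ is $1-2m<0$;
\item[(iii)] every model that satisfies $A_2$ and generates $P$ has
\[
p_{df}(a,b)=\frac m{2m+1}\qquad\text{and}\qquad\PP(Y_1>Y_0)=1.
\]
\end{enumerate}
In particular, for every $\eps>0$, the supremum of $\Delta_2(P)$ over data satisfying (i) is $1/2$.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

The first stage stays fixed as $\eps\to0$, so the result is not a weak instrument phenomenon. With $m=1$, the pair $(a,b)$ has a first stage of $1/3$, passes the sharp LATE test, and has a Wald ratio of $-1$. The remaining arms are almost indistinguishable from $a$. Under $A_2$ they nevertheless prove that a third of the population are defiers and that treatment benefits everyone.

It is known that additional instrument values create testable implications that pairs do not have (Bonet, 2001; K\'edagni and Mourifi\'e, 2020). Our proof uses a familiar inequality for rectangles of potential outcomes (Beresteanu, Molchanov and Molinari, 2012; Song et al., 2024). The new observation is that arbitrarily small perturbations of one arm make this inequality bind on every cell of a fine grid. This identifies the joint distribution of $(Y_0,Y_1)$ on the grid.

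For these data, $A_2$ and $A_3$ are both minimum data-consistent relaxations in the sense used by KWC. The first needs a fixed share of defiers, whereas the second needs a direct-effect share that vanishes with $\eps$.

\section{Misspecification robust bounds}

Suppose $\mathcal Y\subseteq[0,1]$. For $\eta\ge0$, let $\Theta(\eta)$ be the set of pairs of measurable functions $m_0,m_1:[0,1]\to[0,1]$ that satisfy, for every $z$,
\begin{equation}\label{band}
\Big|\EE[YD\mid Z=z]-\int_0^{p(z)}m_1\Big|+\Big|\EE[Y(1-D)\mid Z=z]-\int_{p(z)}^1m_0\Big|\le\eta.
\end{equation}
At $\eta=0$, these are the usual conditional mean restrictions on marginal treatment responses (Mogstad, Santos and Torgovitsky, 2018).

\begin{corollary}\label{mte}
\begin{enumerate}
\item[(i)] Suppose every pair has defier share at most $\eps$ and the direct-effect share is at most $\gamma$. Let $V$ be the index of Theorem \ref{t1}(iii), and let $m_d(u)=\EE[Y_d\mid V=u]$. Then $(m_0,m_1)\in\Theta(\delta(\eps)+\gamma)$. In particular, $MTE=m_1-m_0$ satisfies
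\[
\Big|\EE[Y\mid Z=z']-\EE[Y\mid Z=z]-\int_{p(z)}^{p(z')}MTE(u)\,du\Big|\le2\delta(\eps)+2\gamma
\]
for all $z,z'$ simultaneously.
\item[(ii)] For any data with $L(P)\le\eps$, the set $\Theta(\delta(\eps))$ is nonempty.
\item[(iii)] In the population of Theorem \ref{t1}(iv), for every uniform index $V$ there are binary potential outcomes satisfying ER for which $(m_0,m_1)\notin\Theta(\eta)$ whenever $\eta<\frac\eps2\log_2K$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix E.
\end{proof}

The MTE curve thus keeps an interpretation when defiers are few. It is the average effect at each value of an index that predicts nearly all choices at every instrument value. The same index serves all outcomes, and by (iii) no such index admits a smaller leading constant. Part (ii) gives a tolerance that the data cannot refute. Coverage in (i) still requires bounds on the true violations, which the data restrict from below.

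\section{Conclusion}

The passage from pairs of instrument values to the full MTE model is stable. Pairwise violations of size $\eps$ cost $(\frac12+o(1))\,\eps\log_2(1/\eps)$ in the worst case, both for latent choices and for the observed distribution. After a rejection, relaxing exclusion inherits this stability, and relaxing monotonicity alone does not.

Our results concern population quantities, and we have not developed inference. We also do not know the exact constant in Theorem \ref{t1}(ii) when $K$ is not a power of two, or whether the square-root term in $\kappa$ is needed.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ailon, N., and B. Chazelle (2006). Information theory in property testing and monotonicity testing in higher dimension. \emph{Information and Computation} 204.

Balke, A., and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association} 92.

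Beresteanu, A., I. Molchanov, and F. Molinari (2012). Partial identification using random set theory. \emph{Journal of Econometrics} 166.

Berman, P., S. Raskhodnikova, and G. Yaroslavtsev (2014). $L_p$-testing. \emph{Proceedings of STOC}.

Bonet, B. (2001). Instrumentality tests revisited. \emph{Proceedings of UAI}.

Coulibaly, M., Y.-C. Hsu, I. Mourifi\'e, and Y. Wan (2024). A sharp test for the judge leniency design. Working paper.

Diegert, P., M. Masten, and A. Poirier (2026). Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604.

Dodis, Y., O. Goldreich, E. Lehman, S. Raskhodnikova, D. Ron, and A. Samorodnitsky (1999). Improved testing algorithms for monotonicity. \emph{Proceedings of RANDOM}.

Duarte, G. (2026). A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239.

Erg\"un, F., S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan (2000). Spot-checkers. \emph{Journal of Computer and System Sciences} 60.

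Frandsen, B., L. Lefgren, and E. Leslie (2023). Judging judge fixed effects. \emph{American Economic Review} 113.

Heckman, J., and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica} 73.

Imbens, G., and J. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62.

Kaido, H., and K. Ponomarev (2025). Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851.

K\'edagni, D., and I. Mourifi\'e (2020). Generalized instrumental inequalities: testing the instrumental variable independence assumption. \emph{Biometrika} 107.

K\'edagni, D., H. Wu, and Y. Cui (2024). Robust identification in randomized experiments with noncompliance. arXiv:2408.03530.

Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica} 83.

Klein, T. (2010). Heterogeneous treatment effects: instrumental variables without monotonicity? \emph{Journal of Econometrics} 155.

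Koles\'ar, M., J. L. Montiel Olea, and J. Roth (2026). Evaluating counterfactual policies using instruments. arXiv:2512.24096.

Kwon, S., and J. Roth (2024). Testing mechanisms. Working paper.

Li, L., D. K\'edagni, and I. Mourifi\'e (2024). Discordant relaxations of misspecified models. \emph{Quantitative Economics} 15.

Masten, M., and A. Poirier (2021). Salvaging falsified instrumental variable models. \emph{Econometrica} 89.

McCann, R. (1997). A convexity principle for interacting gases. \emph{Advances in Mathematics} 128.

Mogstad, M., A. Santos, and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. \emph{Econometrica} 86.

Noack, C. (2021). Sensitivity of LATE estimates to violations of the monotonicity assumption. Working paper.

Picchetti, P. (2026). Sensitivity analysis for instrumental variables under joint relaxations of monotonicity and independence. arXiv:2603.25529.

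Richardson, T., and J. Robins (2010). Analysis of the binary instrumental variable model. In \emph{Heuristics, Probability and Causality}.

Sigstad, H. (2024a). Marginal treatment effects and monotonicity. arXiv:2404.03235.

Sigstad, H. (2024b). Monotonicity among judges: evidence from judicial panels and consequences for judge IV designs. SSRN 4534809.

Song, Y., F. R. Guo, K. C. G. Chan, and T. Richardson (2024). The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.

Sun, Z., and K. W\"uthrich (2022). Pairwise valid instruments. arXiv:2203.08050.

Vytlacil, E. (2002). Independence, monotonicity, and latent index models: an equivalence result. \emph{Econometrica} 70.
\par}

\appendix

\section{Inequalities for isotonic regression}

A \emph{block} of a step function $h:[0,1]\to\{0,1\}$ is a maximal interval $B=[a,c]$ on whose interior $\Pi h$ equals a constant $\theta\in(0,1)$. Outside the blocks, $h=\Pi h$ almost everywhere. The convex minorant touches the graph at both ends of a block, so
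\begin{equation}\label{block}
\int_a^x(h-\theta)\ge0\quad\text{for }x\in B,\qquad\int_a^c(h-\theta)=0.
\end{equation}

\subsection{Proof of Lemma \ref{entropy}}

The idea is that the right-hand side is concave in the positions of the runs of ones. This is a one-dimensional instance of the displacement convexity of McCann (1997).

A run of ones of length $\theta\ell$ followed by a run of zeros of length $(1-\theta)\ell$ contributes
\begin{equation}\label{single}
\int_0^{\theta\ell}\int_{\theta\ell}^{\ell}\frac{dt\,ds}{t-s}=\ell\,\mathsf h(\theta).
\end{equation}
This gives the equality case. In general, it suffices to treat one block, translated to $[0,\ell]$. We must show that the integral $I$ over pairs $s<t$ in this block is at least $\ell\,\mathsf h(\theta)$.

By \eqref{block}, the block starts with ones and ends with zeros. Suppose it has $k$ runs of each. Let $x_j$ be the total length of the first $j$ runs of ones and $y_j$ that of the first $j$ runs of zeros, with $x_0=y_0=0$. Put $c_j=x_j(1-\theta)/\theta$, which is strictly increasing in $j$. Then \eqref{block} places $y$ in the polytope
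\[
\mathcal C=\{y:0=y_0\le y_1\le\dots\le y_k=c_k,\ \ y_j\le c_j\text{ for all }j\}.
\]
Hold $x$ fixed. Each $y\in\mathcal C$ defines a function $h$ on $[0,\ell]$ that equals one on the intervals $E_j=[x_{j-1}+y_{j-1},\,x_j+y_{j-1}]$ and zero elsewhere. For $s$ in the interior of $E_j$,
\[
\int_s^\ell\frac{1-h(t)}{t-s}\,dt=\ln(\ell-s)-\ln(x_j+y_{j-1}-s)-\sum_{i>j}\int_{E_i}\frac{dt}{t-s}.
\]
Therefore
\begin{align*}
I(y)={}&\sum_j\int_{x_{j-1}}^{x_j}\big[\ln(\ell-u-y_{j-1})-\ln(x_j-u)\big]\,du\\
&-\sum_{j<i}\int_{x_{j-1}}^{x_j}\int_{x_{i-1}}^{x_i}\frac{dv\,du}{v-u+y_{i-1}-y_{j-1}}.
\end{align*}
Every term is finite and concave on $\mathcal C$. Hence $I$ is minimized at a vertex.

At a vertex, $y_j>y_{j-1}$ implies $y_j=c_j$. Otherwise, let $j'$ be the last index with $y_{j'}=y_j$. Then $y_i<c_j\le c_i$ for $j\le i\le j'$, so $j'<k$. The coordinates $y_j,\dots,y_{j'}$ could then be moved together in either direction within $\mathcal C$, a contradiction.

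At a vertex, therefore, the average of $h$ from $0$ to the end of any nonempty run of zeros is $\theta$. These endpoints cut $[0,\ell]$ into pieces, each a run of ones followed by a run of zeros, with average $\theta$. Discard the pairs $(s,t)$ that lie in different pieces, and apply \eqref{single} to each piece. This gives $I\ge\ell\,\mathsf h(\theta)$. \qed

\medskip
For $|x|\le1$,
\[
\ln2-\mathsf h\Big(\frac{1+x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le x^2\ln2,
\]
so $\mathsf h(\theta)\ge4\ln2\cdot\theta(1-\theta)$. On a block, $\int_B|h-\theta|=2\theta(1-\theta)|B|$. Lemma \ref{entropy} thus gives
\begin{equation}\label{l1}
\|h-\Pi h\|_1\le\frac1{2\ln2}\iint_{s<t}\frac{h(s)(1-h(t))}{t-s}\,ds\,dt.
\end{equation}

\subsection{Cancellation of the residuals}

Restoring the propensity score after the regression could in principle double the error. The next lemma shows that the residuals of different people mostly cancel.

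\begin{lemma}\label{cancel}
Let $\nu$ be a finite measure on a finite set of step functions $h:[0,1]\to\{0,1\}$. Suppose that
\begin{equation}\label{pair}
\nu\{h:h(s)=1,\ h(t)=0\}\le\eps\quad\text{for all }s<t.
\end{equation}
Then
\[
\Big\|\int(h-\Pi h)\,d\nu\Big\|_2^2\le7\eps\int\|h-\Pi h\|_1\,d\nu.
\]
\end{lemma}

\begin{proof}
For a block $B$ of $h$ with level $\theta$, let $r_B=(h-\theta)\one_B$ and $M_B=\theta(1-\theta)|B|$. Then $h-\Pi h=\sum_Br_B$ and $\|h-\Pi h\|_1=2\sum_BM_B$. By symmetry, the left-hand side is at most
\begin{equation}\label{square}
2\iint\sum_{|B'|\le|B|}\langle r_B,r_{B'}\rangle^+\,d\nu(h)\,d\nu(h'),
\end{equation}
where $B$ runs over the blocks of $h$ and $B'$ over those of $h'$.

Fix such a pair $B=[a,c]$ and $B'=[a',c']$, with levels $\theta$ and $\theta'$. By \eqref{block}, $R(x)=\int_0^xr_{B'}$ is nonnegative and vanishes outside $(a',c')$. The quantile coupling $\pi$ of the measures with densities $r_{B'}^+$ and $r_{B'}^-$ therefore has mass $M_{B'}$ and is concentrated on $\{s\le t\}$.

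Suppose first that $\theta\le1/2$. We have
\[
\langle r_B,r_{B'}\rangle=\int\big[(h\one_B)(s)-(h\one_B)(t)\big]\,d\pi-\theta R(c)+\theta R(a)\le T_1+T_2+T_3,
\]
with the nonnegative terms
\begin{align*}
T_1&=\pi\{(s,t)\in B^2:h(s)=1,\ h(t)=0\},\\
T_2&=\one\{a'<c<c'\}\int_Bh\,r_{B'}^+,\qquad\qquad T_3=\theta R(a).
\end{align*}
Indeed, the integrand is positive only if $s\in B$ and $h(s)=1$, and then either $t\in B$ with $h(t)=0$, or $t>c$.

\emph{The term $T_1$.} Fix $(h',B')$. Sum over $B$ and integrate over $h$. By \eqref{pair}, the result is at most $\eps M_{B'}$.

\emph{The term $T_2$.} Fix $(h,B)$. Each $h'$ has at most one block with $a'<c<c'$. For $s\in B\cap B'$ with $s<c$, \eqref{block} gives $1-\theta'\le(c'-s)^{-1}\int_s^{c'}(1-h')$. Since $c'-s\le|B'|\le|B|$,
\[
r_{B'}^+(s)=h'(s)(1-\theta')\le\int_s^{\min\{s+|B|,1\}}\frac{h'(s)(1-h'(t))}{\max\{t-s,\,c-s\}}\,dt.
\]
By \eqref{pair}, the integral of this bound over $h'$ is at most $\eps\,v(s)$, where $v(s)=1+\ln(|B|/(c-s))$. The function $v$ is increasing on $B$, so \eqref{block} implies $\int_Bhv\le\theta\int_Bv=2\theta|B|$. The total contribution is at most $2\eps\theta|B|$.

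\emph{The term $T_3$.} Fix $(h,B)$. Each $h'$ has at most one block with $a'<a<c'$, and for that block
\[
R(a)=\frac1{|B'|}\int_{a'}^a\int_a^{c'}\big(h'(s)-h'(t)\big)\,dt\,ds\le\iint_{s<a<t,\ t-s\le|B|}\frac{h'(s)(1-h'(t))}{t-s}\,ds\,dt.
\]
The kernel $1/(t-s)$ has integral at most $|B|$ over this region. By \eqref{pair}, the total contribution is at most $\eps\theta|B|$.

For each $(h,B)$, the terms $T_2$ and $T_3$ thus contribute at most $3\eps\theta|B|\le6\eps M_B$.

If $\theta>1/2$, apply the same argument after the reflection $h\mapsto1-h(1-\cdot)$ of both functions, with $\pi$ carried along by $(s,t)\mapsto(1-t,1-s)$. This maps blocks to blocks and replaces $\theta$ by $1-\theta$. It preserves \eqref{pair}, the inner product, $M_B$ and $T_1$.

Hence \eqref{square} is at most $2(\eps+6\eps)\int\sum_BM_B\,d\nu$, which is the claim.
\end{proof}

\subsection{Almost increasing sequences of functions}

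\begin{proposition}\label{round}
Let $f_1,\dots,f_N\ge0$ be integrable on a finite measure space $(\Omega,\mu)$, and suppose $\eps_{ij}=\int(f_i-f_j)^+d\mu\le\eps$ for $i<j$. Each of the following holds for some functions $0\le g_1\le\dots\le g_N\le\max_jf_j$ that depend only on $(f_1,\dots,f_N)$.
\begin{enumerate}
\item[(a)] For given positive probabilities $\lambda$, with weights as in \eqref{weights},
\[
\sum_i\lambda_i\|f_i-g_i\|_1\le\frac1{2\ln2}\sum_{i<j}w_{ij}\eps_{ij}\le\frac\eps2H(\lambda).
\]
\item[(b)] $\max_i\|f_i-g_i\|_1\le\frac\eps2\log_2N$.
\item[(c)] $\max_i\big(\|f_i-g_i\|_1+|\int(f_i-g_i)\,d\mu|\big)\le\eps\,\kappa(N)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\omega\in\Omega$ and $x>0$, let $h^{\omega,x}=(\one\{f_i(\omega)>x\})_{i\le N}$. Let $\nu$ be the image of $\mu\otimes dx$ under this map, restricted to the nonzero vectors. It is finite, and $\nu\{h_i=1,h_j=0\}=\eps_{ij}$.

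A \emph{rule} $\vartheta$ assigns to each $h\in\{0,1\}^N$ a nondecreasing vector in $[0,1]^N$, with $\vartheta(0)=0$. A rule defines functions $g_i(\omega)=\int_0^\infty\vartheta_i(h^{\omega,x})\,dx$ of the required form. They satisfy
\[
\|f_i-g_i\|_1\le e_i(\vartheta):=\int|h_i-\vartheta_i(h)|\,d\nu,\qquad
\int(f_i-g_i)\,d\mu=b_i(\vartheta):=\int(h_i-\vartheta_i(h))\,d\nu.
\]

Given $\lambda$, identify $h$ with the step function equal to $h_i$ on $J_i$. Then $\Pi h$ is constant on each $J_i$, so it defines a rule. By \eqref{l1}, this rule has $\sum_i\lambda_ie_i\le(2\ln2)^{-1}\sum_{i<j}w_{ij}\eps_{ij}$. With $\Lambda_j=\lambda_1+\dots+\lambda_j$ and $0\ln0=0$, equation \eqref{single} gives
\[
\sum_{i:\,i<j}w_{ij}=\Lambda_j\ln\Lambda_j-\Lambda_{j-1}\ln\Lambda_{j-1}-\lambda_j\ln\lambda_j.
\]
Summing over $j$ yields $\sum_{i<j}w_{ij}=H(\lambda)\ln2$. This proves (a).

Let $n=\log_2N\ge H(\lambda)$. By the above, the Cauchy--Schwarz inequality and Lemma \ref{cancel}, the same rule has
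\[
\sum_i\lambda_ie_i\le\frac{\eps n}2,\qquad\sum_i\lambda_i|b_i|\le\sqrt{7\eps\cdot\eps n/2}\le2\eps\sqrt n.
\]
The rules form a compact convex set in a finite-dimensional space, and $e_i$ and $|b_i|$ are continuous and convex on it. The minimax theorem gives
\[
\min_\vartheta\max_ie_i=\max_\lambda\min_\vartheta\sum_i\lambda_ie_i\le\frac{\eps n}2,
\]
where vectors $\lambda$ with zero entries are covered by continuity. This proves (b). The same argument gives a rule with $\max_i(e_i+|b_i|)\le\eps(n/2+2\sqrt n)$. The rule from (b) has $\max_i(e_i+|b_i|)\le\eps n$, because $|b_i|\le e_i$. The better of the two proves (c).
\end{proof}

\section{Proof of Theorem \ref{t1}}

\subsection{Upper bounds}

We work with finitely many \emph{representatives} $z_1,\dots,z_N$, ordered so that $p_i=p(z_i)$ is nondecreasing. There are two ways to choose them. If $K<\infty$, every value can represent itself. For any $\mathcal Z$, we can instead partition $[0,1]$ into $\lceil1/\eps\rceil$ intervals of length at most $\eps$. In each interval that meets the range of $p$, we pick one value to represent all those whose score lies there. If $z_i$ represents $z$ under this second choice, then
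\begin{equation}\label{bins}
|p(z)-p_i|\le\eps,\qquad\PP(D_z\ne D_{z_i})\le3\eps.
\end{equation}
The last bound holds because the probability of disagreement is twice the defier share plus the difference in scores.

Apply Proposition \ref{round} with $\mu=\PP$ and $f_i=D_{z_i}$, so that $\eps_{ij}=p_{df}(z_i,z_j)$ and $g_i\in[0,1]$. Let $U$ and $U'$ be new independent uniform variables. Set $D_z^*=\one\{U\le g_i\}$ when $z_i$ represents $z$. This is a monotone selection, and $\PP(D_{z_i}\ne D_{z_i}^*)=\|f_i-g_i\|_1$. Part (i) follows from (a) and RA. Part (ii) follows from (b), applied to both choices of representatives, and \eqref{bins}.

For (iii), take the $g_i$ from (c). Let $q_i=\EE g_i$, $q_0=0$ and $q_{N+1}=1$. Let $\tau$ be the first $i$ with $U\le g_i$, or $N+1$ if there is none. Since $\PP(\tau\le i)=q_i$, the variable
\[
V=q_{\tau-1}+U'(q_\tau-q_{\tau-1})
\]
is uniform, and $D^*_{z_i}=\one\{V\le q_i\}$ almost surely. If $z_i$ represents $z$, then
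\[
\PP\big(D_z\ne\one\{V\le p(z)\}\big)\le\PP(D_z\ne D_{z_i})+\|f_i-g_i\|_1+|q_i-p_i|+|p_i-p(z)|.
\]
The two middle terms sum to at most $\eps\kappa(N)$. The outer terms vanish under the first choice of representatives and sum to at most $4\eps$ under the second. Since $\kappa$ is increasing, this proves (iii).

\subsection{Lower bound}

Let $\mathcal Z=\{1,\dots,K\}$ with $K=2^n$. For each level $\ell=1,\dots,n$, partition $\mathcal Z$ into consecutive intervals $Q$ of size $2^\ell$. There are $K-1$ such intervals in total. Attach to each of them two groups of mass $\eps$.
\begin{itemize}
\item The \emph{reversing} group is untreated to the left of $Q$, treated on the left half of $Q$, untreated on the right half, and treated to the right of $Q$. It has $Y_0=Y_1=\ell$.
\item The \emph{conforming} group is treated exactly on the right half of $Q$ and to the right of $Q$. It has $Y_0=Y_1=-\ell$.
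\end{itemize}
The remaining people are never-takers with $Y_0=Y_1=0$.

For $i<j$, let $Q$ be the smallest of these intervals that contains both. Its reversing group is the only group with $D_i>D_j$, and its conforming group has $D_i<D_j$. Hence $p(i)\le p(j)$ and $p_{df}(i,j)=\eps$. If $Q$ has level $\ell$, the other groups of that level behave identically at $i$ and $j$. The data $P$ therefore satisfy
\begin{equation}\label{signs}
(F_i-F_j)(\{\pm\ell\})=\pm\eps,\qquad(G_i-G_j)(\{\pm\ell\})=\mp\eps.
\end{equation}
Together with $L(i,j)\le p_{df}(i,j)$, this gives $L(P)=\eps$.

Let $P^*$ be generated by any model satisfying $A_1$. Whichever way that model orders $i$ and $j$, each of the measures $F_i^*-F_j^*$ and $G_i^*-G_j^*$ has a single sign. By \eqref{signs},
\[
|F_i-F_i^*|(\{\ell,-\ell\})+|F_j-F_j^*|(\{\ell,-\ell\})\ge\eps,
\]
and the same holds for $G$. At level $\ell$, pair each $i$ in the left half of an interval with $j=i+2^{\ell-1}$. This splits $\mathcal Z$ into $K/2$ pairs. Summing over these pairs and over the $n$ levels gives
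\begin{equation}\label{lower}
\frac1K\sum_zd_z(P,P^*)\ge\frac{n\eps}2.
\end{equation}
Finally, let $(D_z^*)$ be any monotone selection. The joint law of $(Y_0,Y_1,(D_z^*)_z)$, with an independent instrument, is a model satisfying $A_1$. Its data obey $d_z(P,P^*)\le\PP(D_z\ne D_z^*)$. Part (iv) follows from \eqref{lower}. \qed

\section{Proof of Theorem \ref{t2}}

\emph{The bound $L\le2\Delta_1$.} Let $P^*$ come from a model satisfying $A_1$, with $\sup_zd_z(P,P^*)\le\eta$, and take $p(z)\le p(z')$. If $D_z^*\le D_{z'}^*$, then $F_z^*\le F_{z'}^*$, so $F_z(A)-F_{z'}(A)\le2\eta$. Otherwise $F_{z'}^*\le F_z^*$, and
\[
F_z(A)-F_{z'}(A)\le F_{z'}(A^c)-F_z(A^c)\le2\eta.
\]
The argument for $G$ is symmetric.

\emph{The bound $\Delta_1\le\Delta_3$.} Take a model satisfying $A_3$ with direct-effect share at most $\gamma$, and replace $Y_{dz}$ by the reference outcome $Y_d$. The new model satisfies $A_1$, and its data are within $\gamma$ of the original data at every $z$.

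\emph{The bound $\Delta_3\le\delta(\eps)$.} Choose representatives as in Appendix B. If $z_i$ represents $z$ under the second choice, then $L(P)\le\eps$ gives $\|F_z-F_{z_i}\|\le2\eps+|p(z)-p_i|\le3\eps$, and likewise for $G$.

Let $f_i$ be the density of $F_{z_i}$ with respect to $\mu=\sum_jF_{z_j}$. Then $\int(f_i-f_j)^+d\mu\le\eps$ for $i<j$. Take $g_i$ from Proposition \ref{round}(c), and put $q_i=\int g_i\,d\mu$.

Define measures $\Phi_u$ for $u\ge0$ by $\Phi_0=0$, $\Phi_{q_i}=g_i\mu$, and linear interpolation. Beyond $q_N$, add $u-q_N$ times a fixed probability measure on $\mathcal Y$. This is consistent because $q_i=q_{i+1}$ implies $g_i\mu=g_{i+1}\mu$. The family is increasing and $\Phi_u$ has mass $u$. Hence $\|\Phi_u-\Phi_v\|=|u-v|$, and $\Phi_u=\int_0^u\phi_v\,dv$ for piecewise constant probability measures $\phi_v$. It follows that
\[
\|F_z-\Phi_{p(z)}\|\le\|F_z-F_{z_i}\|+\|f_i-g_i\|_1+|q_i-p_i|+|p_i-p(z)|\le\delta(\eps)
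\]
for the better choice of representatives. Applying the same construction to $G_{z_N},\dots,G_{z_1}$ gives $\Psi_u=\int_0^u\psi_v\,dv$ with $\|G_z-\Psi_{1-p(z)}\|\le\delta(\eps)$.

Let $V$ be uniform. Given $V=u$, draw $Y_1\sim\phi_u$ and $Y_0\sim\psi_{1-u}$, all independently of $Z$, and set $D_z=\one\{V\le p(z)\}$. This model satisfies $A_1$. Its data $P^*$ are $F_z^*=\Phi_{p(z)}$ and $G_z^*=\Psi_{1-p(z)}$. They have the propensity score of $P$, and
\begin{equation}\label{close}
\sup_zd_z(P,P^*)\le\delta(\eps).
\end{equation}

Since $F_z^*$ and $F_z$ have equal mass, a maximal coupling transforms the first into the second by moving mass $\frac12\|F_z-F_z^*\|$. Use it to obtain $Y_{1z}$ from $Y_1$ on $\{D_z=1\}$, and set $Y_{1z}=Y_1$ elsewhere. Define $Y_{0z}$ in the same way from $G_z^*$ and $G_z$ on $\{D_z=0\}$. These couplings can be chosen measurably in $z$, because finite kernels on $\mathbb R$ have jointly measurable densities with respect to their sum. The resulting model satisfies $A_3$, generates $P$, and has
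\[
\PP\big((Y_{0z},Y_{1z})\ne(Y_0,Y_1)\big)=d_z(P,P^*)\le\delta(\eps).
\]

\emph{Sharpness.} The lower bound is \eqref{lower}. Taking $n=\lfloor\log_2(1/\eps)\rfloor-1$ gives the limit. \qed

\medskip
For Remark \ref{finite}, use $g_i=\max_{j\le i}f_j$ in the same construction. The measure $g_i\mu$ exceeds $F_{z_i}$ by at most $\eps$ at each of the $M$ outcome values, so $\kappa(N)$ can be replaced by $2M$.

\section{Proof of Theorem \ref{t3}}

Put $\rho=1/(2m+1)$. We may assume $\eps<\rho$.

\emph{Step 1: two arms.} The population has $2m+1$ cells of mass $\rho$. Let $U$ be uniform on $[0,1)$ and independent of the cell, and define
\begin{align*}
C_j\ (0\le j\le m):&\quad(Y_0,Y_1)=(2j+U,\ 2j+1+U),&&(D_a,D_b)=(0,1),\\
C_j'\ (1\le j\le m):&\quad(Y_0,Y_1)=(2j-2+U,\ 2j+1+U),&&(D_a,D_b)=(1,0).
\end{align*}
Then $F_b-F_a$ is $\rho$ times the uniform law on $[1,2)$, and $G_a-G_b$ is $\rho$ times the uniform law on $[2m,2m+1)$. This proves (ii).

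\emph{Step 2: nearby arms.} Let $I_1,\dots,I_N$ be a Borel partition of $\mathbb R$ in which each interval $[i,i+1)$, $0\le i\le2m+1$, is a union of parts. Choose it so that every part has probability at most $\eps/4$ under the laws of both $Y_0$ and $Y_1$. Put $I_0=\emptyset$. For $0\le k\le N$ and $1\le l\le N$, add an instrument value $kl$ with
\[
D_{kl}=\begin{cases}1&\text{if }Y_1\in I_k,\\0&\text{if }Y_1\notin I_k\text{ and }Y_0\in I_l,\\D_a&\text{otherwise.}\end{cases}
\]
Assign all instrument values at random with positive probability. This model satisfies $A_2$; let $P$ be its data.

Each $D_{kl}$ differs from $D_a$ with probability at most $\eps/2$. Hence $L\le\eps$ for every pair not involving $b$. Also $p(kl)<p(b)$, and $L(kl,b)\le L(a,b)+\eps/2\le\eps$. This proves (i).

\emph{Step 3: the joint law on the grid.} Let $\PP'$ be any model that satisfies $A_2$ and generates $P$. For Borel $A\subseteq I_k$,
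\[
\PP'(Y_1\in A)\ge F_{k1}(A)=\PP(Y_1\in A).
\]
Thus the law of $Y_1$ under $\PP'$ dominates its law under $\PP$. Both are probability measures, so they are equal. The arms $0l$ give the same conclusion for $Y_0$.

For $k,l\ge1$, it follows that
\begin{align*}
\PP'(Y_1\in I_k,Y_0\in I_l)&\le\PP'(Y_1\in I_k,D_{kl}=0)+\PP'(Y_0\in I_l,D_{kl}=1)\\
&=\big[\PP(Y_1\in I_k)-F_{kl}(I_k)\big]+\big[\PP(Y_0\in I_l)-G_{kl}(I_l)\big]\\
&=0+\PP(Y_1\in I_k,Y_0\in I_l).
\end{align*}
Both sides sum to one over $k$ and $l$, so equality holds throughout. The integer parts $(\lfloor Y_0\rfloor,\lfloor Y_1\rfloor)$ therefore have the same law under $\PP'$ as under $\PP$. In particular, $\PP'(Y_1>Y_0)=1$. Moreover, the integer parts define cells $C_j$ and $C_j'$ of mass $\rho$ under $\PP'$.

\emph{Step 4: the treatments.} Fix $z\in\{a,b\}$, and let $x_j=\PP'(C_j,D_z=1)$ and $x_j'=\PP'(C_j',D_z=1)$. For $1\le j\le m$, the data give
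\[
x_j+x_j'=F_z([2j+1,2j+2))=\rho,\qquad x_{j-1}+x_j'=2\rho-G_z([2j-2,2j-1))=\rho.
\]
Hence $x_j=x_0$ and $x_j'=\rho-x_0$ for all $j$. Now $x_0=F_z([1,2))$ equals $0$ for $z=a$ and $\rho$ for $z=b$. Thus $(D_a,D_b)=(0,1)$ almost surely on each $C_j$, and $(D_a,D_b)=(1,0)$ almost surely on each $C_j'$. The defier share is $m\rho$, which proves (iii). The last claim follows by letting $m\to\infty$, since defier shares never exceed $1/2$. \qed

\section{Proof of Corollary \ref{mte}}

Write $D_z^*=\one\{V\le p(z)\}$.

(i) The two differences in \eqref{band} are
\[
\EE[(Y_{1z}-Y_1)D_z]+\EE[Y_1(D_z-D_z^*)]\quad\text{and}\quad\EE[(Y_{0z}-Y_0)(1-D_z)]-\EE[Y_0(D_z-D_z^*)].
\]
The absolute values of the two first terms sum to at most $\gamma$. Because $\EE D_z=\EE D_z^*$, the events $\{D_z>D_z^*\}$ and $\{D_z<D_z^*\}$ each have probability at most $\delta(\eps)/2$. Since $0\le Y_d\le1$, each second term is at most $\delta(\eps)/2$ in absolute value. This proves \eqref{band} with $\eta=\delta(\eps)+\gamma$. Adding the two differences gives
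\[
\Big|\EE[Y\mid Z=z]-\int_0^1m_0-\int_0^{p(z)}MTE\Big|\le\delta(\eps)+\gamma,
\]
and comparing $z$ with $z'$ completes the proof.

(ii) Take the marginal treatment responses of the model behind \eqref{close}. Since $F_z$ and $F_z^*$ have equal mass and $0\le y\le1$, we have $|\int y\,d(F_z-F_z^*)|\le\frac12\|F_z-F_z^*\|$. The same holds for $G$. The left-hand side of \eqref{band} is therefore at most $d_z(P,P^*)\le\delta(\eps)$.

(iii) By Theorem \ref{t1}(iv), some $z$ has $\PP(D_z\ne D_z^*)\ge\frac\eps2\log_2K$. For this fixed $z$, set $Y_1=D_z$ and $Y_0=1-D_z$. The two differences in \eqref{band} at $z$ are then $\PP(D_z>D_z^*)$ and $\PP(D_z<D_z^*)$, whose sum is at least $\frac\eps2\log_2K$. \qed

\end{document}
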